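\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Gc}{\Gamma_{\rm cond}}
\newcommand{\Sc}{\Sigma_{\rm cond}}

\title{Extremal Missing Patterns for Imputation:\\ Universal Optimality of Even Spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments with diffusion-based imputation suggest that dispersed missing values are easy to fill in and clustered ones are hard. Existing guarantees are upper bounds, so they cannot rank patterns. We identify extremal patterns for two large families of Gaussian processes. For totally positive kernels, including RBF and half-integer Mat\'ern kernels, the balanced (Sturmian) pattern has the least conditional entropy per frame at every missing rate, and a terminal block has the most. For completely monotone kernels, which allow long memory and measurement noise, even spacing is optimal when one frame in $k$ is observed or one frame in $k$ is missing. In the latter case it also minimizes the mean squared error. The optimal pattern depends on no parameter of the kernel. For sparse observations we prove an inequality for arbitrary reversible Markov processes, which also shows that regular sampling maximizes the R\'enyi entropy rates of integer order $q\ge2$ of latent Gaussian processes with any link. Finally, for circular Gaussian imputers we compute the exact distribution-shift constant of every rotation-invariant masking strategy: the easiest pattern to impute is the worst one to train on.
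\end{abstract}

\section{Introduction}

Gaps in a time series come in many shapes. A sensor may drop isolated readings, fail for hours, or be switched on only occasionally to save power. Conditional diffusion models fill such gaps by sampling the missing frames given the observed ones \cite{csdi}. Their accuracy, and the size of the confidence regions they report, vary greatly between patterns with the same number of missing frames.

Ye and Chen \cite{yechen} studied this effect for diffusion transformers on Gaussian process data. Their sample complexity bound grows with the condition number of the conditional covariance. In a numerical example, this number is small for a dispersed pattern and large for a block at the end of the sequence. They also proposed training on a mixture of masks and asked for the best mixture.

An upper bound for one method does not show that a pattern is harder than another. Moreover, as the training set grows, the learning error vanishes and the uncertainty of the conditional distribution remains. This uncertainty limits every method, and it depends on all the gaps at once through a matrix inverse. We therefore ask:
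\begin{center}
\it Among all patterns with a given missing rate, which is the easiest and which is the hardest?

Does the answer depend on the process, or on how performance is measured?
\end{center}
Even spacing is the natural guess for the easiest pattern. For a Markov process observed without noise, the guess follows from Jensen's inequality, because the gaps do not interact. In general they do interact, and the guess can fail. It fails already for an RBF kernel plus white noise (Proposition~\ref{prop:counter}). We prove it for two families of non-Markov kernels. Our contributions are as follows.

\noindent$\bullet$ {\bf Every Missing Rate}. For every totally positive kernel, the balanced pattern minimizes the conditional entropy per frame, and a terminal block maximizes it (Theorem~\ref{thm:tp}). The exact optimum in a finite window can be found in polynomial time, although the problem is NP-hard for general covariances.

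\noindent$\bullet$ {\bf Long Memory and Nonlinear Links}. For every completely monotone kernel, regular sampling has the largest entropy rate among all sampling schemes of the same density. For R\'enyi entropies of integer order $q\ge 2$, this holds after an arbitrary nonlinear link (Theorem~\ref{thm:latent}). The proof uses only time reversibility of a hidden state (Lemma~\ref{lem:rev}).

\noindent$\bullet$ {\bf Many Losses at Once}. For completely monotone kernels on a cycle, with one frame in $k$ missing, even spacing is best and a single block is worst simultaneously for the squared error, the entropy and the denoising loss at every diffusion time (Theorem~\ref{thm:cycle}). The same holds for the condition number, up to a factor of two. We deduce sharp lower bounds for ordinary windows (Corollary~\ref{cor:window}).

\noindent$\bullet$ {\bf Optimal Masking}. For imputers that are conditionals of one such Gaussian model, we find the exact constant with which the training loss controls the loss on all test patterns. We also find the best masking strategy for a given number of masked frames (Corollary~\ref{cor:mask}).

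\noindent{\bf Notations}~ We write $[H]=\{1,\dots,H\}$. For a matrix $A$ and an index set or tuple $S$, $A_S$ is the principal submatrix on $S$. The symbol $\preceq$ is the Loewner order, $\kappa$ is the condition number, and $\one$ is the all-ones vector. For tuples, $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We set $0^0=1$.

\section{Related Work}

Learning guarantees for diffusion transformers on Gaussian processes were proved in \cite{fu} for generation and in \cite{yechen} for imputation. Recent work treats masked diffusion models on data with latent structure \cite{wucai}. Optimal reconstruction from a given observed set is studied in \cite{ilmonen} for processes with memory. These works do not optimize over patterns.

Even spacing is known to be optimal for many objectives that are sums over \emph{pairs} of points. Examples are systematic sampling under a convex correlogram \cite{hajek59}, lattice gases with convex repulsion \cite{hubbard}, and universal optimality on the circle and the line \cite{cohnkumar}. Imputation losses are not of this form. Hajek \cite{hajek85} proved that balanced sequences are optimal for multimodular objectives. For Gaussian conditioning, equidistant designs are optimal for the Ornstein--Uhlenbeck kernel \cite{baldi}, and Sturmian schedules are optimal for scalar Kalman filters \cite{dance}. For other kernels there is a large theory of optimal orders and of asymptotically dense designs \cite{ritter}. We know of no earlier proof that even spacing is optimal at a fixed rate, for entropy or squared error, in either of the families below.

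Minimizing the conditional entropy in a finite window is the maximum-entropy sampling problem \cite{shewry}. It is NP-hard in general \cite{ko}, and is solvable by dynamic programming when the covariance or its inverse is tridiagonal \cite{althani}. For the RBF kernel, an approximation of the problem is known to be convex \cite{karvonen}.

We use several existing ideas. Theorem~\ref{thm:tp} joins Hajek's argument to a known inequality between minors \cite{skandera,lpp}. Theorem~\ref{thm:cycle} combines walk sums \cite{walksum}, log-convexity in the manner of Kingman \cite{kingman}, and two-point rearrangement \cite{burchard}. Lemma~\ref{lem:rev} appears to be new. Its cut-and-glue step is inspired by Dubinin's dissymmetrization \cite{dubinin}, applied here to laws of paths in the Schr\"odinger problem \cite{leonard}. The reduction of Gaussian entropy factorization to an eigenvalue, used in Corollary~\ref{cor:mask}, is known \cite{bclm,caputo}.

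\section{Imputation Difficulty in Gaussian Processes}
\label{sec:setup}

In this section we describe the data, the two families of kernels, and the measures of difficulty.

\subsection{Gaussian Process Data and Missing Patterns}

As in \cite{yechen}, the frames $x_i\in\RR^d$ are jointly Gaussian with ${\rm Cov}(x_i,x_j)=\gamma(i-j)\Lambda$, where $\Lambda\succ0$. The mean plays no role, and we take it to be zero. Write $\Gamma=(\gamma(i-j))_{i,j\in\ZZ}$. The following assumption is in force throughout.

\begin{assumption}
\label{as:basic}
We have $\gamma(j)\to0$ as $j\to\infty$. The scalar process with kernel $\gamma$ has positive one-step prediction variance given its infinite past.
\end{assumption}

A pattern splits $[H]$ into an observed set $O$ of size $p\ge1$ and a missing set $M$ of size $m\ge1$. The conditional covariance of the missing frames is
\[
\Sc=\Gc\otimes\Lambda,\qquad \Gc=\Gamma_M-\Gamma_{M,O}\Gamma_O^{-1}\Gamma_{O,M}.
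\]

\begin{definition}
\label{def:kernels}
The kernel $\gamma$ is \emph{totally positive} if every minor of $\Gamma$ is nonnegative. It is \emph{completely monotone} if $\gamma(t)=\int r^{|t|}\,d\mu(r)$ for a nonzero finite measure $\mu$ on $[0,1)$. In the second case this formula defines the process at all real times.
\end{definition}

The RBF, Laplace and hyperbolic secant kernels are totally positive at every length scale. So are the Mat\'ern kernels of order $1/2,3/2,5/2,\dots$, which are convolution powers of the Laplace kernel \cite{karlin}. Completely monotone kernels include the Mat\'ern kernels of order at most $1/2$, the kernels $e^{-|t|^a}$ with $0<a\le1$, the power laws $(1+|t|)^{-a}$, and fractionally integrated white noise with long memory. They are closed under sums, and an atom of $\mu$ at zero adds measurement noise. All these examples satisfy Assumption~\ref{as:basic}.

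The two families need different proofs. Total positivity requires $\gamma(1)^2\ge\gamma(0)\gamma(2)$, and this fails as soon as $\mu$ is not a single atom.

\subsection{Measures of Difficulty}

Our main measure is
\[
U(O)=\log\det\Gc=\log\det\Gamma_{[H]}-\log\det\Gamma_O .
\]
The conditional entropy of the missing frames, which is the least log-loss of any imputer, equals $dU/2$ plus a constant depending only on $m$ and $\Lambda$. The smallest confidence region with a given conditional coverage is an ellipsoid with volume proportional to $e^{dU/2}$.

Other measures have the form $\tr\psi(\Sc)$. The least mean squared error has $\psi(\lambda)=\lambda$. In the diffusion of \cite{yechen}, the signal-to-noise ratio at time $t$ is $s_t=(e^t-1)^{-1}$, and the least denoising error has $\psi(\lambda)=\lambda/(1+s_t\lambda)$. Integrating over $s_t$ shows that the least score matching loss on $[t_0,T]$ is
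\[
\log\det(I+s_{t_0}\Sc)-\log\det(I+s_T\Sc).
\]
As $t_0\to0$ and $T\to\infty$, this is $dU+o(1)$ plus a term that is the same for all patterns of size $m$.

To state lower bounds free of boundary effects, we pass to periodic patterns. For a periodic set $S=\{\cdots<t_0<t_1<\cdots\}\subset\ZZ$, let
\[
e(S)=\lim_{n\to\infty}\frac1n\log\det\Gamma_{(t_{a+1},\dots,t_{a+n})}.
\]

\begin{lemma}
\label{lem:periodic}
The limit $e(S)$ exists, is finite, and does not depend on $a$. Every $O\subset[H]$ of size $p$ satisfies
\[
U(O)\ge H\,e(\ZZ)-p\,e(O+H\ZZ).
\]
\end{lemma}

The proof is in Appendix~\ref{app:periodic}. For rational $\rho\in(0,1)$, the \emph{balanced pattern} observes the frames
\[
B_\rho=\{\lfloor j/\rho\rfloor:j\in\ZZ\}.
\]
Thus $B_{1/k}$ observes every $k$-th frame, and $B_{1-1/k}$ misses every $k$-th frame. Its difficulty per frame is
\begin{equation}
\label{eq:u}
u(\rho):=\lim_{H\to\infty}\frac{U(B_\rho\cap[H])}{H}=e(\ZZ)-\rho\,e(B_\rho).
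\end{equation}

\section{Extremal Patterns at Every Rate via Total Positivity}

Represent a pattern by the increasing tuple of its observation times. Such tuples form a lattice under $\vee$ and $\wedge$. For totally positive kernels, the log-determinant is supermodular on this lattice, and this determines both extremes.

\begin{theorem}
\label{thm:tp}
Suppose $\gamma$ is totally positive. For every $H$ and every observed set $O\subset[H]$ of size $p$,
\[
H\,u(p/H)\ \le\ U(O)\ \le\ U(\{1,\dots,p\}).
\]
Widening one gap between consecutive observed frames, with the other gaps fixed, never increases $U$. A minimizer of $U$ among sets of size $p$ can be found with ${\rm poly}(H)$ evaluations of $U$ and arithmetic operations.
\end{theorem}

The proof is in Appendix~\ref{app:tp}. Both bounds hold for each finite $H$. The upper bound is attained by the terminal block. By \eqref{eq:u}, the balanced pattern attains the lower bound up to $o(H)$. So one schedule is optimal for all RBF and half-integer Mat\'ern kernels, at all length scales and for all $\Lambda$.

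The theorem says more than that the gaps should be nearly equal. At rate $5/12$, for example, there are many ways to arrange gaps of lengths $2$ and $3$. It shows that none improves on the periodic order $2,2,3,2,3$.

\section{Long Memory, Nonlinear Links and Masking}

We now turn to completely monotone kernels. We treat sparse observations first and sparse missingness second.

\subsection{Regular Sampling of Latent Gaussian Processes}

A Gaussian process with a completely monotone kernel is one coordinate of a reversible Markov process, in general of infinite dimension. Our tool applies to every reversible process. Here \emph{reversible} means that the finite-dimensional laws are invariant under $t\mapsto-t$. No regularity of paths is needed.

\begin{lemma}[Equal gaps minimize the growth rate]
\label{lem:rev}
Let $(Z_t)_{t\in\RR}$ be a stationary reversible Markov process on a standard Borel space, with marginal law $\nu$ and transition operators $P_t$ on $L^2(\nu)$. Let $V>0$ be bounded and measurable, and put $\lambda(h)=\|V^{1/2}P_hV^{1/2}\|$. For every $h>0$ and $\epsilon\in(0,1)$ there is $c>0$ such that, for all $n\ge1$ and all $t_0<\dots<t_n$ with $t_n-t_0\le nh$,
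\[
c\,\big((1-\epsilon)\lambda(h)\big)^n\ \le\ \EE\prod_{j=0}^nV(Z_{t_j})\ \le\ \|V\|_\infty\prod_{j=1}^n\lambda(t_j-t_{j-1}).
\]
\end{lemma}

The upper bound is elementary. The lower bound is the main point, since it bounds a product of noncommuting operators from below. To prove it, we force the process to have one common law at all the times $t_j$, and show that the entropy cost of doing so is concave in the length of a gap. Concavity holds because the middle portion of a time-symmetric bridge begins and ends with the same law. It can therefore be removed from one gap and inserted into another.

Consider now the latent Gaussian process
\[
y_t=\phi(x_t)+\sigma\xi_t,
\]
where $\phi:\RR^d\to\RR^{d'}$ is measurable, $\sigma>0$, and the $\xi_t$ are independent standard Gaussian vectors, independent of $x$. A model of this form is studied experimentally in \cite{yechen}. For a random vector with density $g$, write $\mathsf H_q=-(q-1)^{-1}\log\int g^q$ for its R\'enyi entropy.

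\begin{theorem}
\label{thm:latent}
Suppose $\gamma$ is completely monotone, and let $q\ge2$ be an integer. For every $h>0$, the limit $\mathsf e_q(h)=\lim_n n^{-1}\mathsf H_q(y_0,y_h,\dots,y_{nh})$ exists, and
\[
\lim_{n\to\infty}\ \frac1n\ \sup_{\substack{t_0<\dots<t_n\\ t_n-t_0\le nh}}\mathsf H_q(y_{t_0},\dots,y_{t_n})=\mathsf e_q(h).
\]
Moreover, $\mathsf H_q(y_{t_0},\dots,y_{t_n})\ge\sum_{j=1}^n\mathsf e_q(t_j-t_{j-1})-C$, with $C$ independent of $n$ and of the times.
\end{theorem}

Thus the entropy rate of any sampling scheme lies between the mean of $\mathsf e_q$ over its gaps and the value of $\mathsf e_q$ at its mean gap. The link need not be monotone or continuous, and the frames need not have moments. For Gaussian data, R\'enyi and Shannon entropies differ by a constant per frame, which gives the following.

\begin{corollary}
\label{cor:sparseobs}
Suppose $\gamma$ is completely monotone and $H=kp$ for an integer $k\ge2$. Every observed set $O\subset[H]$ of size $p$ satisfies $U(O)\ge H\,u(1/k)$.
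\end{corollary}

All three statements are proved in Appendix~\ref{app:latent}.

\subsection{Optimality for Many Losses at Once}

When the missing frames are sparse, we can compare many more losses. We first remove the boundary by placing $H\ge3$ frames on the cycle $\ZZ_H$, with the circular kernel
\begin{equation}
\label{eq:circ}
\gamma^\circ(j)=\gamma(j)+\gamma(H-j),\qquad 0\le j<H.
\end{equation}
Let $\Gamma^\circ$ be the corresponding circulant matrix. It is positive definite, by \eqref{eq:symbol} below.

Call a smooth function $\psi:(0,\infty)\to\RR$ \emph{admissible} if $\varphi(x)=\psi(1/x)$ satisfies $(-1)^n\varphi^{(n)}\ge0$ for all $n\ge1$. The functions $\lambda^a$ with $a>0$, $\log\lambda$, and $\lambda/(1+s\lambda)$ with $s\ge0$ are admissible. So are all the losses of Section~\ref{sec:setup}.

When $b$ divides $m$ and $m/b$ divides $H$, let $M_b$ consist of $m/b$ evenly spaced missing blocks of length $b$. Thus $M_1$ is the evenly spaced pattern and $M_m$ is a single block.

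\begin{theorem}
\label{thm:cycle}
Suppose $\gamma$ is completely monotone and the data have covariance $\Gamma^\circ\otimes\Lambda$. Let $R(M)$ be any one of
\[
\tr\psi(\Sc)\ \text{ with $\psi$ admissible},\qquad \lambda_{\max}(\Sc),\qquad \one^\top\Gc\one .
\]
Let $M$ be any missing set of size $m$.
\begin{enumerate}
\item[(i)] We have $R(M)\le R(M_m)$.
\item[(ii)] If $m$ divides $H$, then $R(M_1)\le R(M)$. More generally, $R(M_b)\le R(M)$ whenever $M_b$ is defined and $M$ is a disjoint union of blocks of length $b$.
\end{enumerate}
For $R=\kappa(\Sc)$, the same inequalities hold with a factor $2$ on the right.
\end{theorem}

The lower bounds for squared error and entropy pass to the original kernel on an ordinary window. Let $f$ be the spectral density of $\gamma$, and let $f_k$ be the harmonic mean of its aliases:
\[
f(\omega)=\int\frac{1-r^2}{1+r^2-2r\cos\omega}\,d\mu(r),\qquad
f_k(\omega)=\Big(\frac1k\sum_{l=0}^{k-1}\frac1{f(\omega+2\pi l/k)}\Big)^{-1}.
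\]

\begin{corollary}
\label{cor:window}
Suppose $\gamma$ is completely monotone and $H=km$ for an integer $k\ge2$. Every missing set $M\subset[H]$ of size $m$ satisfies
\[
\frac1m\tr\Gc\ge\frac1{2\pi}\int_0^{2\pi}f_k(\omega)\,d\omega,
\qquad
\frac1m\log\det\Gc\ge\frac1{2\pi}\int_0^{2\pi}\log f_k(\omega)\,d\omega .
\]
The pattern that misses every $k$-th frame attains both bounds as $H\to\infty$.
\end{corollary}

\paragraph{Choice of Training Masks}
Consider an imputer that outputs the conditionals of $Q=\mathcal N(0,\Gamma^\circ\otimes\Lambda)$. Let the data have an arbitrary law $P$ with $0<\KL(P\|Q)<\infty$. The excess log-loss on the pattern $M$ is
\[
\mathcal L_M(P)=\EE_P\KL\big(P(\cdot\mid x_O)\,\|\,Q(\cdot\mid x_O)\big)=\KL(P\|Q)-\KL(P_O\|Q_O).
\]
A \emph{masking strategy} is a rotation-invariant distribution $\Pi$ on patterns. We measure its distribution shift by the worst ratio of test loss to training loss:
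\[
{\sf DS}(\Pi)=\sup_P\frac{\max_{M'\subseteq\ZZ_H}\mathcal L_{M'}(P)}{\EE_{M\sim\Pi}\,\mathcal L_M(P)} .
\]
The maximum includes the pattern with all frames missing.

\begin{corollary}
\label{cor:mask}
Suppose $\gamma$ is completely monotone. Every masking strategy satisfies
\[
{\sf DS}(\Pi)=\frac{\one^\top\Gamma^\circ\one}{\EE_{M\sim\Pi}[\one^\top\Gc\one]} .
\]
Among strategies that mask $m$ frames, a uniformly rotated block minimizes ${\sf DS}$. If $m$ divides $H$, a uniformly rotated copy of $M_1$ maximizes it.
\end{corollary}

Theorem~\ref{thm:cycle} and both corollaries are proved in Appendix~\ref{app:cycle}.

\begin{remark}
Ye and Chen observe that harder training masks reduce distribution shift. Corollary~\ref{cor:mask} makes this an identity: $1/{\sf DS}$ is the average fraction of the variance of the time sum that the mask leaves unexplained. The identity requires all conditionals to come from one joint Gaussian model. A trained transformer need not have this property, and in the experiments of \cite{yechen} a mixture does better than pure blocks. The corollary does not determine the best mixture for such networks.
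\end{remark}

\section{Examples}

\paragraph{Four mask shapes.}
Take $H=96$ and $m=16$, as in \cite{yechen}, and a circular completely monotone kernel. Theorem~\ref{thm:cycle} ranks the evenly spaced versions of the shapes $16\times1$, $8\times2$, $4\times4$ and $1\times16$:
\[
R(M_1)\le R(M_2)\le R(M_4)\le R(M_{16}).
\]
For the circular Laplace kernel, the precision matrix is proportional to the cycle Laplacian plus $cI$, and $c\to0$ as the length scale grows. In that limit, an isolated block of length $b$ contributes to $\one^\top\Gc\one$ in proportion to
\[
\sum_{i=1}^b\frac{i(b+1-i)}2=\frac{b(b+1)(b+2)}{12}.
\]
The four values of $1/{\sf DS}$ are therefore in the limiting ratio $1:2:5:51$.

\paragraph{A failure of even spacing.}
Theorem~\ref{thm:tp} does not extend to all positive decreasing kernels, or even to sums of totally positive kernels.

\begin{proposition}
\label{prop:counter}
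Let $\gamma(j)=\mathbf 1\{j=0\}+\epsilon e^{-j^2/(2\ell^2)}$, and let $S=4\ZZ\cup(6\ZZ+1)$, which has density $5/12$. For all large $\ell$ and then all small $\epsilon>0$, we have $e(S)>e(B_{5/12})$. Hence observing $S$ leaves strictly less conditional entropy per frame than observing the balanced pattern.
\end{proposition}

The gaps of $S$ are $1,3,3,1,4$. It wins because its indicator has no component at the lowest nonzero frequency. The proof is in Appendix~\ref{app:counter}.

\section{Conclusion and Discussion}

For the two families studied here, the extremal missing patterns do not depend on the parameters of the process. The results limit every imputer, including a perfectly trained diffusion model. They also justify even sampling schedules when the kernel is unknown.

Several cases remain open. For completely monotone kernels on the integer grid, we prove optimality only at rates $1/k$ and $1-1/k$. For squared error, we do not cover sparse observations or smooth totally positive kernels. Mat\'ern kernels of order above $1/2$ are covered only at half-integer orders. For nonlinear links, our proof gives R\'enyi entropies of integer order at least two and does not give Shannon entropy.

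\appendix

\section{Proof of Lemma \ref{lem:periodic}}
\label{app:periodic}

Take $d=1$ and $\Lambda=1$. By the chain rule,
\[
\log\det\Gamma_{(t_{a+1},\dots,t_{a+n})}=\sum_{j=a+1}^{a+n}\log{\rm Var}(x_{t_j}\mid x_{t_{a+1}},\dots,x_{t_{j-1}}).
\]
Suppose $S$ has $p$ points per period. Along each residue class of $j$ modulo $p$, stationarity shows that the variance decreases to ${\rm Var}(x_{t_j}\mid x_{t_i},\,i<j)$. This is positive by Assumption~\ref{as:basic}. Hence $e(S)$ is the mean of the logarithms of these $p$ limits.

Now repeat the pattern $O$ a total of $N$ times in the window $[NH]$. The conditional covariance has $N$ diagonal blocks, one for each copy. Each block is $\preceq\Gc$, because conditioning on more frames reduces a Gaussian covariance. Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. Therefore
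\[
\log\det\Gamma_{[NH]}-\log\det\Gamma_{(O+H\ZZ)\cap[NH]}\le N\,U(O).
\]
Divide by $N$ and let $N\to\infty$. \qed

\section{Proof of Theorem \ref{thm:tp}}
\label{app:tp}

\subsection{Key Steps for Proving Theorem \ref{thm:tp}}

For an increasing tuple $t\in\ZZ^n$, put $F(t)=\log\det\Gamma_t$.

\textbf{Step 1.} We show that $F$ is supermodular and deduce an exchange inequality.

\textbf{Step 2.} We use exchanges to turn the shifts of a periodic pattern into shifts of the balanced pattern.

\textbf{Step 3.} We deduce monotonicity in each gap and the algorithmic statement.

\subsection{Step 1: Supermodularity}

The next lemma is known \cite{skandera,lpp}. We include a short proof.

\begin{lemma}
\label{lem:minors}
Let $K$ be a finite matrix with nonnegative minors. Let $\Delta(I,J)$ be its minor with rows $I$ and columns $J$. For increasing $n$-tuples $I,J,I',J'$,
\[
\Delta(I\vee I',J\vee J')\,\Delta(I\wedge I',J\wedge J')\ge\Delta(I,J)\,\Delta(I',J').
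\]
\end{lemma}

\begin{proof}
By Whitney's density theorem, $K$ is a limit of matrices with strictly positive minors \cite{pinkus}. So we may assume that all minors are positive.

Pairs of increasing tuples form a sublattice of $\ZZ^{2n}$. We can move from $(I\wedge I',J\wedge J')$ to $(I,J)$ by unit steps inside this lattice: in each tuple, raise the last coordinate that is still too small. Choose such a path to $(I',J')$ as well. The two paths change disjoint sets of coordinates. The joins of their points therefore form a grid of unit squares in the lattice. By telescoping $\log\Delta$, it suffices to treat one unit square.

Suppose the square raises two row indices, $i\to i+1$ and $j\to j+1$ with $i<j$. All four corners are increasing tuples, so $i+1<j$. Write $[a,b]$ for the minor that uses rows $a,b$ together with the unchanged rows. The three-term Pl\"ucker relation gives
\[
[i,j]\,[i+1,j+1]-[i,j+1]\,[i+1,j]=[i,i+1]\,[j,j+1]\ge0 .
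\]
Two column indices are treated in the same way.

Suppose the square raises a row index $i$ and a column index $j$. Let $S$ and $T$ be the unchanged rows and columns, and put $\Delta_{a,b}=\Delta(S\cup\{a\},T\cup\{b\})$. Sylvester's identity gives
\[
\Delta_{i,j}\Delta_{i+1,j+1}-\Delta_{i,j+1}\Delta_{i+1,j}=\Delta(S,T)\,\Delta(S\cup\{i,i+1\},T\cup\{j,j+1\})\ge0 .\qedhere
\]
\end{proof}

Applying Lemma~\ref{lem:minors} to principal minors gives
\begin{equation}
\label{eq:super}
F(v\vee w)+F(v\wedge w)\ge F(v)+F(w).
\end{equation}
By stationarity, $F(w+c\one)=F(w)$ for $c\in\ZZ$.

Given $v$ and $w$, let $c+1=\max_j(v_j-w_j)$. Let $A$ be the set of maximizing indices, with indicator vector $\one_A$. Then $v\wedge(w+c\one)=v-\one_A$ and $v\vee(w+c\one)=w+c\one+\one_A$. So $v-\one_A$ and $w+\one_A$ are increasing tuples, and
\begin{equation}
\label{eq:exchange}
F(v-\one_A)+F(w+\one_A)\ge F(v)+F(w).
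\end{equation}

\subsection{Step 2: The Lower Bound}

List $O+H\ZZ$ as $(t_j)_{j\in\ZZ}$, so that $t_{j+p}=t_j+H$. Fix $n$ and consider the $p$ tuples
\[
t^{(a)}=(t_{a+1},\dots,t_{a+n}),\qquad 0\le a<p .
\]
Their $j$-th coordinates sum to $s+jH$, where $s=t_0+\dots+t_{p-1}$.

Whenever two of the tuples satisfy $\max_j(v_j-w_j)\ge2$, replace them by $v-\one_A$ and $w+\one_A$. This keeps the coordinate sums, and by \eqref{eq:exchange} it does not lower the sum of the values of $F$. It lowers $\|v\|_2^2+\|w\|_2^2$ by $2c|A|\ge2$, so the procedure stops. At the end, the $p$ values in each coordinate differ by at most one.

Next run a sorting network on the $p$ tuples, with the comparator $(v,w)\mapsto(v\wedge w,v\vee w)$. This sorts every coordinate at once, and by \eqref{eq:super} it does not lower the sum of the values of $F$. If $p$ integers differ by at most one and sum to $s+jH$, then in increasing order they are $\lfloor(s+l+jH)/p\rfloor$ for $0\le l<p$. Hence
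\begin{equation}
\label{eq:sorted}
\sum_{a=0}^{p-1}F(t^{(a)})\le\sum_{l=0}^{p-1}F\Big(\big(\lfloor(s+l+jH)/p\rfloor\big)_{j=1}^n\Big).
\end{equation}

Each tuple on the right is a translate of $n$ consecutive points of $B_{p/H}$. Indeed, let $g=\gcd(H,p)$, and write $g\lfloor(s+l)/g\rfloor=a'H+b'p$ with integers $a',b'$. Then
\[
\lfloor(s+l+jH)/p\rfloor=\lfloor(j+a')H/p\rfloor+b'.
\]
Dividing \eqref{eq:sorted} by $np$ and letting $n\to\infty$ gives $e(O+H\ZZ)\le e(B_{p/H})$. Lemma~\ref{lem:periodic} and \eqref{eq:u} now yield $U(O)\ge H\,u(p/H)$.

\subsection{Step 3: The Upper Bound and the Algorithm}

Fix all gaps of a $p$-tuple except the one after its $a$-th point. Let $G(h)$ be the value of $F$ when this gap is $h\ge1$. For $h\ge2$, apply \eqref{eq:exchange} to the tuples with gaps $h+1$ and $h-1$ and the same first point. Then $A=\{j:j>a\}$, and
\[
2G(h)\ge G(h+1)+G(h-1).
\]
Since $\gamma(j)\to0$, the covariance tends to a positive definite block diagonal matrix as $h\to\infty$. So $G$ has a finite limit. A concave sequence with a finite limit is nondecreasing. This proves monotonicity in each gap, and shrinking all gaps to one gives $U(O)\le U(\{1,\dots,p\})$.

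Finally, map an increasing $p$-tuple $t$ in $[H]$ to the set $\{(j,i):1\le i\le t_j-j\}$. This identifies the tuples with the order ideals of a $p\times(H-p)$ grid, and turns $\vee,\wedge$ into $\cup,\cap$. By \eqref{eq:super}, $U$ is submodular on this family. A submodular function on the order ideals of a given finite poset can be minimized with polynomially many evaluations and arithmetic operations \cite{schrijver}. \qed

\section{Proofs of Lemma \ref{lem:rev}, Theorem \ref{thm:latent} and Corollary \ref{cor:sparseobs}}
\label{app:latent}

\subsection{Concavity of the Cost of Returning}

We work in the setting of Lemma~\ref{lem:rev}. Fix a probability law $\beta$ with $\KL(\beta\|\nu)<\infty$. Let $\beta\otimes P_h$ be the law of $(Z_0,Z_h)$ when $Z_0\sim\beta$. Define
\[
D(h)=\inf\big\{\KL(\zeta\,\|\,\beta\otimes P_h):\ \zeta\text{ has both marginals equal to }\beta\big\}\in[0,\infty].
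\]

\begin{lemma}
\label{lem:concave}
For $0<\delta\le h$, we have $D(h-\delta)+D(h+\delta)\le2D(h)$.
\end{lemma}

\begin{proof}
We may assume $D(h)<\infty$. Let $\zeta$ be a feasible law with finite cost. By the chain rule,
\[
\KL(\zeta\|\nu\otimes P_h)=\KL(\beta\|\nu)+\KL(\zeta\|\beta\otimes P_h).
\]
The law $\nu\otimes P_h$ is symmetric, so exchanging the coordinates of $\zeta$ keeps its cost. By convexity of relative entropy, we may assume that $\zeta$ is symmetric. Let $w$ be its symmetric density with respect to $\nu\otimes P_h$.

Put $a=(h-\delta)/2$. Let $\mathcal R$ be the law of $(z_0,z_1,z_2,z_3)$ that has density $w(z_0,z_3)$ with respect to the law of $(Z_0,Z_a,Z_{a+\delta},Z_h)$. It is invariant under reversing the four coordinates. Its marginals $\beta_i$ therefore satisfy
\[
\beta_0=\beta_3=\beta,\qquad\beta_1=\beta_2 .
\]
Let $K_i$ be the conditional law of $z_i$ given $z_{i-1}$ under $\mathcal R$. With $(a_1,a_2,a_3)=(a,\delta,a)$, set
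\[
d_i=\int\KL\big(K_i(z,\cdot)\,\|\,P_{a_i}(z,\cdot)\big)\,d\beta_{i-1}(z).
\]

The relative entropy of $\mathcal R$ with respect to the law of $(Z_0,Z_a,Z_{a+\delta},Z_h)$ equals $\KL(\zeta\|\nu\otimes P_h)$. Expand it by the chain rule. By convexity, each conditional term can only decrease when the whole past is replaced by $z_{i-1}$. Hence
\[
d_1+d_2+d_3\le\KL(\zeta\|\beta\otimes P_h).
\]

Now build two Markov chains started from $\beta$. The first uses the kernels $K_1,K_3$, and the second uses $K_1,K_2,K_2,K_3$. Because $\beta_1=\beta_2$, each $K_i$ is applied to the law $\beta_{i-1}$, and both chains end with law $\beta$.

Compare them with the chains started from $\beta$ with kernels $P_a,P_a$ and $P_a,P_\delta,P_\delta,P_a$, respectively. The relative entropies are $d_1+d_3$ and $d_1+2d_2+d_3$. Keeping only the two endpoints cannot increase them. Thus
\[
D(h-\delta)\le d_1+d_3,\qquad D(h+\delta)\le d_1+2d_2+d_3 .
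\]
Add these inequalities and take the infimum over $\zeta$.
\end{proof}

Suppose $D(h)<\infty$ for some $h>0$. Lemma~\ref{lem:concave} shows that $D$ is finite on $[0,2h]$, and then on $[0,\infty)$ by iteration. It is nonnegative and concave along every arithmetic progression, so it is nondecreasing. Midpoint concavity also implies Jensen's inequality with equal weights. Therefore
\begin{equation}
\label{eq:jensen}
\sum_{j=1}^nD(h_j)\le nD(h)\qquad\text{whenever }h_j\ge0\text{ and }\sum_{j=1}^nh_j\le nh .
\end{equation}

\subsection{Proof of Lemma \ref{lem:rev}}

Write $h_j=t_j-t_{j-1}$ and $T_h=V^{1/2}P_hV^{1/2}$. The upper bound follows from
\[
\EE\prod_{j=0}^nV(Z_{t_j})=\langle V^{1/2},\,T_{h_1}\cdots T_{h_n}V^{1/2}\rangle .
\]

For the lower bound, note that $T_h$ is self-adjoint, nonzero and positivity preserving. Its norm is therefore the supremum of its Rayleigh quotient over nonnegative functions. By truncation, there is a bounded $g_0\ge0$, supported where $V$ is bounded away from zero, such that
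\[
\|g_0\|_2=1,\qquad N_0:=\langle g_0,T_hg_0\rangle\ge(1-\epsilon)\lambda(h).
\]
Put $g=V^{1/2}g_0$. Let $\zeta$ have density $g(z)g(z')/N_0$ with respect to $\nu\otimes P_h$. Both of its marginals equal
\[
d\beta=N_0^{-1}\,g\,(P_hg)\,d\nu .
\]
The functions $g$ and $P_hg$ are bounded. Hence $\KL(\beta\|\nu)$ is finite, and $\log g$ and $\log P_hg$ are $\beta$-integrable. So is $\log V$, by the choice of support.

The density of $\zeta$ with respect to $\beta\otimes P_h$ is $g(z')/P_hg(z)$. Thus $D(h)\le\EE_\beta\log(g/P_hg)<\infty$. By Jensen's inequality,
\begin{equation}
\label{eq:gain}
\EE_\beta\log V-D(h)\ \ge\ -\log\EE_\beta\frac{g}{V\,P_hg}\ \ge\ -\log\frac{\int g^2V^{-1}\,d\nu}{N_0}\ =\ \log N_0 .
\end{equation}

For each $j$, choose a law that nearly attains $D(h_j)$. All these laws have marginals $\beta$, so they concatenate to the law $\mathcal Q$ of a Markov chain with $n+1$ coordinates. Let $\mathcal P$ be the law of $(Z_{t_0},\dots,Z_{t_n})$. Apply the Gibbs inequality
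\[
\log\EE_{\mathcal P}e^W\ge\EE_{\mathcal Q}W-\KL(\mathcal Q\|\mathcal P)
\]
with $W=\sum_j\log V(z_j)$. Letting the approximation errors tend to zero gives
\[
\log\EE\prod_{j=0}^nV(Z_{t_j})\ge(n+1)\EE_\beta\log V-\KL(\beta\|\nu)-\sum_{j=1}^nD(h_j).
\]
By \eqref{eq:jensen} and \eqref{eq:gain}, the right side is at least $n\log N_0+\log c$, where $\log c=\EE_\beta\log V-\KL(\beta\|\nu)$. \qed

\subsection{Proof of Theorem \ref{thm:latent}}

We first construct the hidden state. Let $X_t(g)$, for $t\in\RR$ and $g\in L^2(\mu)$, be the centered Gaussian family with
\[
\EE\,X_s(g)X_t(g')=\int r^{|t-s|}g(r)g'(r)\,d\mu(r).
\]
It exists because each kernel $r^{|t-s|}$ is positive semidefinite. Let $X_t$ be the sequence of values of $X_t(\cdot)$ on an orthonormal basis of $L^2(\mu)$ whose first element is constant.

For $s'\le s\le t$, the variable $X_t(g)-X_s(r^{t-s}g)$ is uncorrelated with every $X_{s'}(g')$. Hence $(X_t)$ is Markov. It is also stationary and reversible, and $X_t(1)$ has kernel $\gamma$. Taking $d$ independent copies and multiplying by $\Lambda^{1/2}$ realizes $x_t$ as a function of a reversible Markov process.

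Let $Z_t$ consist of $q$ independent copies of that process, with frames $x_t^{1},\dots,x_t^{q}$. Let $n_\sigma$ be the density of the noise, and set
\[
V(Z_t)=\int_{\RR^{d'}}\prod_{a=1}^qn_\sigma\big(y-\phi(x_t^{a})\big)\,dy .
\]
This function is positive and bounded. The joint density of the observations is $\EE\prod_jn_\sigma(y_j-\phi(x_{t_j}))$. Raising it to the power $q$ and using Tonelli's theorem gives
\[
\exp\big(-(q-1)\mathsf H_q(y_{t_0},\dots,y_{t_n})\big)=\EE\prod_{j=0}^nV(Z_{t_j}).
\]

Put $\mathsf e_q(h)=-(q-1)^{-1}\log\lambda(h)$. The upper bound of Lemma~\ref{lem:rev} gives the last assertion of the theorem. In particular, regular sampling has lower entropy rate at least $\mathsf e_q(h)$. The lower bound of the lemma, with $\epsilon\to0$, shows that the supremum over all schemes has upper rate at most $\mathsf e_q(h)$. Both limits therefore exist and equal $\mathsf e_q(h)$. \qed

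\subsection{Proof of Corollary \ref{cor:sparseobs}}

Apply Theorem~\ref{thm:latent} with $d=1$, $\Lambda=1$, $\phi(x)=x$ and $q=2$. For a tuple $t$ of times,
\[
\mathsf H_2=\tfrac12\log\det\big(4\pi(\Gamma_t+\sigma^2I)\big).
\]
List $O+H\ZZ$ as $(t_j)$. When $p$ divides $n$, we have $t_n-t_0=nk$. Hence, for every $\sigma>0$ and $N\ge1$,
\[
e(O+H\ZZ)\le\lim_{n\to\infty}\frac1n\log\det\big(\Gamma_{(k,\dots,nk)}+\sigma^2I\big)\le\frac1N\log\det\big(\Gamma_{(k,\dots,Nk)}+\sigma^2I\big).
\]
The second step is Fischer's inequality. Let $\sigma\to0$ and then $N\to\infty$ to get $e(O+H\ZZ)\le e(k\ZZ)$. Lemma~\ref{lem:periodic} and \eqref{eq:u} complete the proof. \qed

\section{Proofs of Theorem \ref{thm:cycle} and Corollaries \ref{cor:window} and \ref{cor:mask}}
\label{app:cycle}

\subsection{Key Steps for Proving Theorem \ref{thm:cycle}}

Let $\Theta=(\Gamma^\circ)^{-1}$, so that $\Gc=(\Theta_M)^{-1}$.

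\textbf{Step 1.} We write $\Theta=\theta I-J$, where $J$ is nonnegative, decreasing and log-convex.

\textbf{Step 2.} We compare the walk sums $\tr J_M^n$ and $\one^\top J_M^n\one$ between patterns. Here $J_M^n=(J_M)^n$.

\textbf{Step 3.} We expand each loss in these walk sums.

\subsection{Step 1: The Precision Matrix}

Summing geometric series shows that the eigenvalues of $\Gamma^\circ$ are
\begin{equation}
\label{eq:symbol}
f^{(H)}(\omega)=\int\frac{(1-r^H)(1-r^2)}{(1-r)^2+r(2-2\cos\omega)}\,d\mu(r)>0,\qquad\omega\in\frac{2\pi}H\ZZ_H .
\end{equation}

\begin{lemma}
\label{lem:precision}
Put $J(j)=-\Theta_{0,j}$ for $1\le j\le H-1$. Then $J$ is nonnegative and nonincreasing in the cyclic distance $\min(j,H-j)$. If $j_1,\dots,j_N\in\{1,\dots,H-1\}$ have an integer mean $\bar\jmath$, then
\begin{equation}
\label{eq:logconvex}
J(\bar\jmath)^N\le\prod_{a=1}^NJ(j_a).
\end{equation}
\end{lemma}

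\begin{proof}
The conclusions are preserved by limits, so we may assume that $\mu$ has finite support. Let $L$ be the Laplacian of the cycle, whose eigenvalues are $2-2\cos\omega$. By \eqref{eq:symbol}, $\Gamma^\circ=G(L)$ for a nonzero function
\[
G(z)=w_0+\sum_i\frac{w_i}{z+c_i},\qquad w_0,w_i\ge0,\quad c_i>0 .
\]
If $G$ is constant, then $J=0$. Otherwise, $1/G$ is a real rational function that maps the upper half-plane to itself. Its poles are negative, since $G>0$ on $[0,\infty)$. Its partial fraction expansion therefore has the form
\[
\frac1{G(z)}=a_0+a_1z-\sum_i\frac{w_i'}{z+c_i'},\qquad a_1,w_i'\ge0,\quad c_i'>0 .
\]

Apply \eqref{eq:symbol} to a single atom $r\in(0,1)$ with $(1-r)^2/r=c_i'$. It shows that the entries of $(L+c_i'I)^{-1}$ are a positive multiple of $r^j+r^{H-j}$. Thus $J$ is a nonnegative combination of such functions and of $\mathbf 1\{j=1\}+\mathbf 1\{j=H-1\}$. Each is nonnegative and nonincreasing in the cyclic distance.

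Inequality \eqref{eq:logconvex} holds for each of $r^j$, $r^{H-j}$, $\mathbf 1\{j=1\}$ and $\mathbf 1\{j=H-1\}$. By H\"older's inequality, it holds for their nonnegative combinations.
\end{proof}

Set $J(0)=J(1)$, and view $J$ as a symmetric circulant matrix. Then $\Theta=\theta I-J$ with $\theta=\Theta_{0,0}+J(1)$.

\subsection{Step 2: Comparison of Walk Sums}

Fix $n\ge1$, and let $W(M)$ denote either $\tr J_M^n$ or $\one^\top J_M^n\one$.

\paragraph{Even spacing minimizes $W$.}
Suppose $M$ is a disjoint union of $N=m/b$ blocks of length $b$. List its periodic lift to $\ZZ$ as
\[
t_{ab+i}=s_a+i,\qquad 0\le i<b,\qquad s_{a+N}=s_a+H .
\]
Let $t^*_{ab+i}=aH/N+i$ be the corresponding list for $M_b$. For all integers $i,j$,
\[
\frac1N\sum_{a=0}^{N-1}(t_{j+ab}-t_{i+ab})=t_j^*-t_i^* .
\]
If $0<j-i<m$, all these differences lie in $\{1,\dots,H-1\}$. So \eqref{eq:logconvex} gives
\[
\prod_{a=0}^{N-1}J(t_{j+ab}-t_{i+ab})^{1/N}\ge J(t_j^*-t_i^*).
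\]
This is an equality when $i=j$, and by periodicity it holds for all $i,j$.

For any labels $i_0,\dots,i_n\in\ZZ_m$, the inequality of arithmetic and geometric means now gives
\[
\frac1N\sum_{a=0}^{N-1}\prod_{l=1}^nJ(t_{i_l+ab}-t_{i_{l-1}+ab})\ge\prod_{l=1}^nJ(t^*_{i_l}-t^*_{i_{l-1}}).
\]
Sum over all label sequences, or over those with $i_0=i_n$. Shifting all labels by $ab$ permutes either family. We obtain $W(M)\ge W(M_b)$.

\paragraph{A block maximizes $W$.}
Consider a reflection $x\mapsto x'=c-x$ of $\ZZ_H$. Its axis misses the point $1/4$ of the circle $\RR/H\ZZ$. Let $C_+$ be the set of sites strictly on the same side of the axis as $1/4$. To \emph{polarize} $M$, replace $x'$ by $x$ whenever $x\in C_+$, $x'\in M$ and $x\notin M$.

Use the orthonormal basis consisting of $(e_x\pm e_{x'})/\sqrt2$ for $x\in C_+$, together with $e_x$ for the fixed sites. The matrix $J$ commutes with the reflection, and its entries between even basis vectors are nonnegative. Its entries between odd basis vectors are $J(x-y)-J(x-y')$ with $x,y\in C_+$. These are nonnegative too, because $x$ is at least as close to $y$ as to $y'$. The vector $\one$ also has nonnegative coordinates in this basis.

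Let $\chi$ be the indicator of $M$, and let $E={\rm diag}(\chi)$. On the pair of basis vectors indexed by $x$, the matrix $E$ is
\[
\frac12\begin{pmatrix}\chi(x)+\chi(x')&\chi(x)-\chi(x')\\ \chi(x)-\chi(x')&\chi(x)+\chi(x')\end{pmatrix}.
\]
Polarization thus replaces each entry of $E$ by its absolute value. Since $W(M)$ equals $\tr(EJ)^n$ or $\one^\top E(JE)^n\one$, polarization cannot decrease $W$.

The sites have distinct distances to $1/4$. If $M$ is not the set of the $m$ nearest sites, some $x\notin M$ is nearer than some $y\in M$. Polarize with the reflection that exchanges $x$ and $y$. This strictly lowers the total distance from $M$ to $1/4$. After finitely many steps we reach the $m$ nearest sites, which form a block. Hence $W(M)\le W(M_m)$.

\subsection{Step 3: Proof of Theorem \ref{thm:cycle}}

The matrix $J_M$ is symmetric and nonnegative, and $\theta I-J_M\succ0$. By the Perron--Frobenius theorem, its spectral radius equals $\lambda_{\max}(J_M)$, which is less than $\theta$.

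Let $\psi$ be admissible and $\varphi(x)=\psi(1/x)$. By Bernstein's theorem, $-\varphi'$ is the Laplace transform of a positive measure. So $\varphi$ is analytic in the right half-plane, and
\[
\tr\psi(\Gc)=m\,\varphi(\theta)+\sum_{n\ge1}\frac{(-1)^n\varphi^{(n)}(\theta)}{n!}\tr J_M^n .
\]
The coefficients in the sum are nonnegative. Similarly,
\[
\one^\top\Gc\one=\sum_{n\ge0}\frac{\one^\top J_M^n\one}{\theta^{n+1}},\qquad
\lambda_{\max}(\Gc)=\Big(\theta-\lim_{n\to\infty}(\tr J_M^{2n})^{1/(2n)}\Big)^{-1}.
\]
Step 2 now proves (i) and (ii) for $\Gc$.

They extend to $\Sc=\Gc\otimes\Lambda$. Indeed, $\tr\psi(\Sc)=\sum_i\tr\psi(\lambda_i(\Lambda)\Gc)$, and rescaling the argument preserves admissibility. The quantities $\lambda_{\max}$ and $\kappa$ are multiplicative under Kronecker products.

For the condition number, note that $\Theta$ has nonpositive off-diagonal entries and positive row sums. By Gershgorin's theorem, $\Theta_{0,0}\le\lambda_{\max}(\Theta_M)\le2\Theta_{0,0}$. Hence
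\[
\Theta_{0,0}\,\lambda_{\max}(\Gc)\le\kappa(\Gc)\le2\,\Theta_{0,0}\,\lambda_{\max}(\Gc),
\]
which gives the last assertion. \qed

\subsection{Proof of Corollary \ref{cor:window}}

Let $\psi(\lambda)$ be $\lambda$ or $\log\lambda$. Repeat $M$ a total of $N$ times on the cycle of length $NH$, and let $C_N$ be the resulting temporal conditional covariance. As $N\to\infty$, the circular covariance of $H$ consecutive frames tends to $\Gamma_{[H]}$. Conditioning on more frames reduces each diagonal block of $C_N$. Together with Fischer's inequality in the logarithmic case, this gives
\[
\frac1m\tr\psi(\Gc)\ge\limsup_{N\to\infty}\frac1{Nm}\tr\psi(C_N).
\]

By Theorem~\ref{thm:cycle}, $\tr\psi(C_N)$ is at least its value for the evenly spaced pattern. For that pattern, the submatrix of $\Theta$ is circulant. Its eigenvalues are the averages of $1/f^{(NH)}$ over $k$ aliases. Therefore
\[
\frac1{Nm}\tr\psi(C_N)\ge\frac1{NH}\sum_{j=0}^{NH-1}\psi\Big(f_k^{(NH)}\Big(\frac{2\pi j}{NH}\Big)\Big),
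\]
where $f_k^{(NH)}$ is the harmonic mean of the $k$ aliases of $f^{(NH)}$.

By \eqref{eq:symbol}, $f^{(NH)}\ge\int(1-r)^2(1+r)^{-1}d\mu>0$. By dominated convergence, $f^{(NH)}(\omega_N)\to f(\omega)$ whenever $\omega_N\to\omega\notin2\pi\ZZ$. Fatou's lemma, applied to the step functions defined by the last sum, proves both lower bounds.

For attainment, group the scalar process into consecutive vectors of length $k$. Their spectral density matrix $\mathcal F(k\omega)$ has eigenvalues $f(\omega+2\pi l/k)$ for $0\le l<k$. Its unit eigenvectors have entries of modulus $k^{-1/2}$. Hence every diagonal entry of $\mathcal F(k\omega)^{-1}$ equals $1/f_k(\omega)$. Equivalently, the Schur complement of the observed coordinates in $\mathcal F(k\omega)$ is $f_k(\omega)$.

We use two standard facts about stationary vector processes \cite{rozanov}. First, the variance of one coordinate given the entire paths of the others is the mean of this Schur complement over frequencies. By martingale convergence, it is also the limit of $m^{-1}\tr\Gc$. Second, the log-determinant rate is the mean of $\log\det$ of the spectral density. Subtracting this formula for the observed coordinates from the one for all coordinates shows that $m^{-1}\log\det\Gc$ tends to the mean of $\log f_k$. \qed

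\subsection{Proof of Corollary \ref{cor:mask}}

The numerator in the definition of ${\sf DS}$ equals $\KL(P\|Q)$. Whiten the data so that $Q$ is standard Gaussian. Observing $x_O$ then amounts to observing an orthogonal projection $A_M\otimes I_d$, where $A_M$ projects onto $(\Gamma^\circ)^{1/2}\RR^O$.

The Gaussian Brascamp--Lieb inequality \cite{bclm} states the following. Suppose orthogonal projections $A_i$ and weights $c_i\ge0$ satisfy $\sum_ic_iA_i\preceq I$. Then, for standard Gaussian $Q$ and any $P$, the projected laws satisfy
\[
\sum_ic_i\KL(A_iP\,\|\,A_iQ)\le\KL(P\|Q).
\]
With $\alpha=\lambda_{\max}(\EE_\Pi A_M)$, it gives $\EE_\Pi\KL(P_O\|Q_O)\le\alpha\KL(P\|Q)$. Equality holds when $P$ is a translate of $Q$ along a top eigenvector. Hence ${\sf DS}(\Pi)=1/(1-\alpha)$.

It remains to compute $\alpha$. The matrix $K_M=(\Gamma^\circ)^{1/2}A_M(\Gamma^\circ)^{-1/2}$ represents the map $x\mapsto\EE_Q[x\mid x_O]$ for scalar frames. Its rows in $O$ are rows of the identity. Its rows in $M$ are given by $\Gc J_{M,O}$, which is entrywise nonnegative because $\Gc=\sum_{n\ge0}\theta^{-n-1}J_M^n$. By rotation invariance, $\EE_\Pi K_M$ is a nonnegative circulant matrix. Its spectral radius $\alpha$ is therefore its row sum.

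Let $\widetilde\Gamma$ be $\Gc$ padded with zeros. Then $K_M=I-\widetilde\Gamma\Theta$, and $\Theta\one=H(\one^\top\Gamma^\circ\one)^{-1}\one$. Thus
\[
1-\alpha=\frac1H\,\EE_\Pi\big[\one^\top\widetilde\Gamma\Theta\one\big]=\frac{\EE_\Pi[\one^\top\Gc\one]}{\one^\top\Gamma^\circ\one}.
\]
The extremal strategies follow from Theorem~\ref{thm:cycle}. \qed

\section{Proof of Proposition \ref{prop:counter}}
\label{app:counter}

Let $K(j)=e^{-j^2/(2\ell^2)}$. Every principal submatrix of $(K(i-j))$ has norm at most $\sum_jK(j)$. Expanding $\log\det(I+\epsilon K_t)$ therefore gives, for any $12$-periodic set $S'$ of density $5/12$,
\[
e(S')=\epsilon-\frac65\,\epsilon^2\,\mathcal E(S')+O_\ell(\epsilon^3),\qquad
\mathcal E(S')=\frac1{12}\sum_{i\in S'\cap[12]}\ \sum_{j\in S'}K(i-j)^2 .
\]
Let $z=e^{2\pi\mathrm i/12}$ and $c_a(S')=\frac1{12}\sum_{j\in S'\cap[12]}z^{aj}$. By Parseval's identity and Poisson summation,
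\[
\mathcal E(S')=\sum_{a=0}^{11}|c_a(S')|^2g_a,\qquad
g_a=\sqrt\pi\,\ell\sum_{n\in\ZZ}e^{-\pi^2\ell^2(n+a/12)^2}.
\]

Both $S$ and $B_{5/12}$ have $c_0=5/12$. The set $S$ is a disjoint union of sets with periods $4$ and $6$, so $c_1(S)=c_{11}(S)=0$. Modulo $12$, the balanced set is $\{0,2,4,7,9\}=\{7j:0\le j\le4\}$. Hence
\[
12\,c_1(B_{5/12})=\frac{1-z^{35}}{1-z^7}\ne0 .
\]
As $\ell\to\infty$, we have $g_a/g_1\to0$ for $2\le a\le10$. So $\mathcal E(S)<\mathcal E(B_{5/12})$ for all large $\ell$, and the claim follows for small $\epsilon$. \qed

\end{document}
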